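# Contact Stability of Floating Base Systems on Rigid Vibrating Ground with Inertia-Truncated Friction Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whole-body controllers treat a motion as contact stable when the wrench it requires can be produced by forces inside the friction cones. Their stability proofs usually assume that the supporting feet never move. This paper asks which motions feedback can maintain when the feet may slip, lift off and collide. The ground is rigid and vibrates with arbitrarily small displacement and speed, with no bound on its acceleration. The answer is obtained by cutting each friction cone with one linear inequality that depends on the robot inertia. If the required wrench is strictly separated from the wrenches of the truncated cones, then every controller, whatever its torques and its force feedback, is driven a fixed distance from the reference by some arbitrarily small vibration. If the required wrench stays in the interior of that set and the feet are independently actuated, then a controller with bounded, continuous torques tracks the reference locally, by small hops, with an error proportional to the vibration size. The results hold for the full-order spatial model, any number of point or polygonal feet, and any positive friction coefficients. For a stance with independently actuated feet, they give a convex test that is necessary and sufficient except on its boundary. On every slope, there are stances that strictly satisfy the friction constraints and fail this test.

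## I. Introduction

Most balancing and walking controllers rest on one criterion: the wrench required by the motion must be a sum of contact forces lying in their friction cones [2]–[4]. Once this is verified, the feet are modeled as attached to the ground, and stability is studied for the resulting smooth system [5], [6]. Gazar, Nava, Andrade Chavez and Pucci [1] carried this approach further. They parametrised the admissible contact wrenches, fed the measured wrenches back through a jerk controller, and proved stability of the robot momentum as long as the parameters remain bounded. Their work raises a basic question. *If a motion satisfies the contact stability constraints, can force feedback maintain it when the feet are free to move?*

Even for passive bodies, the friction cones do not settle stability. Rigid contact with Coulomb friction may admit several solutions or none, which is Painlevé's paradox [7]. Pang and Trinkle [8] distinguished equilibria at which rest is one solution from those at which it is the only one. Or and Rimon [9] showed that such ambiguity causes instability. Várkonyi and Or [10] analysed the planar body with two contacts, where growing sequences of impacts can also destabilise unambiguous equilibria. With more contacts, the available tools give sufficient conditions, through energy arguments [11] or numerical searches for Lyapunov functions and controllers [12], including controllers with force feedback [13]. To our knowledge, the stances that *some* feedback can hold have not been characterised.

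This paper gives such a characterisation, up to a boundary case, for rigid ground with vanishing vibrations. Let $\mathbf n_i$ be the normal at the $i$-th contact point, $J_i$ the Jacobian of this point, and $M$ the mass matrix. The friction cone has to be supplemented with

$$\mathbf n_i^\top J_iM^{-1}J_i^\top f_i\ \ge\ 0. \tag{1}$$

More precisely, we prove that:

- a) a reference that is strictly infeasible for the truncated cones cannot be robustly tracked by any controller;
- b) a strictly feasible reference can be tracked locally with continuous torques, provided that the feet are independently actuated;
- c) the inequality (1) can change the verdict on any slope and with arbitrarily high friction.

The test involves no enumeration of contact modes, no restitution coefficient, and none of the inertial coupling terms between different contacts.

Several ingredients are known. For a single collision, (1) follows from the non-penetration boundary in impulse space [14], [15]. For a sliding contact, its left-hand side is proportional to Painlevé's coefficient [7]. Impact directions of robots are studied in [16], and the ordering of nearly simultaneous impacts in [17]. The effect of vibration on friction is classical [18], and tapping has been used for manipulation [19]. Our rule for selecting impulses follows the idea of Blackwell's approachability theorem [20]. The contribution here is the proof that these single-point inequalities govern the coupled multi-contact control problem in both directions.

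Section II gives the model and states the problem. Section III introduces the truncated cones. Section IV presents the impossibility result, and Section V the controller. Section VI contains examples, and Section VII discusses limitations. The proofs are in the Appendix.

## II. Background

### A. Notation

- The robot has mass $m$ and $n$ actuated joints, and $g$ is the gravitational acceleration.
- $e_3\in\mathbb R^6$ is the wrench of a unit upward force at the centre of mass $o_{CoM}$.
- $S(a)b=a\times b$, and $|\cdot|$ is the Euclidean norm. Physical units are fixed throughout.
- $v^{\rm t}$ is the component of $v\in\mathbb R^3$ tangent to the contact plane.
- $v^-$ and $v^+$ are one-sided limits in time, and $\bar v=(v^-+v^+)/2$.

### B. Robot Modeling

The configuration is $q\in\mathbb R^3\times SO(3)\times\mathbb R^n$ and the velocity is $\nu\in\mathbb R^{n+6}$, as in [1]. Each *foot* is either a point or a convex polygonal sole, and it faces a given plane. Different feet may face different planes.

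The *contact points* $p_i$ are the point feet and the vertices of the soles. A force elsewhere on a sole is equivalent to parallel forces at its vertices. The point $p_i$ has velocity $J_i(q)\nu$ and height $z_i(q)$ above its plane, whose unit normal is $\mathbf n_i$. Its friction cone is

$$\mathcal K_i=\{f\in\mathbb R^3:\ |f^{\rm t}|\le\mu_i\,\mathbf n_i^\top f\},\qquad \mu_i>0 .$$

To include impacts, contact actions are written as measures $dP_i$. With $B=[0_{n\times6},\,1_n]^\top$, the equations of motion and the balance of the centroidal momentum $H=J_H(q)\nu$ are

$$M(q)\,d\nu+h(q,\nu)\,dt=B\tau\,dt+\sum_iJ_i^\top dP_i, \tag{2}$$

$$dH=\sum_iA_i(q)\,dP_i-mge_3\,dt,\qquad A_i=\begin{bmatrix}1_3\\ S(p_i-o_{CoM})\end{bmatrix}. \tag{3}$$

All coefficients are smooth, and $M$ is positive definite. An evolution with all $dP_i=0$ is called a *flight*.

Let $J$ stack the foot Jacobians, with three rows for a point foot and six for a sole. The feet are *independently actuated* at $q$ if $\Lambda=JM^{-1}B$ has full row rank. This is the matrix whose pseudoinverse gives the joint torques in [1]. We also use the positive definite $3\times3$ matrices

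$$D_i(q)=J_iM^{-1}J_i^\top .$$

### C. Contact Modeling

The ground under $p_i$ may be displaced along $\mathbf n_i$ by $\zeta_i(t)$. A *vibration of size* $\eta$ is a family of $C^1$ functions with

$$|\zeta_i|\le\eta^2,\qquad|\dot\zeta_i|\le\eta. \tag{4}$$

Write $v_i=J_i\nu-\dot\zeta_i\mathbf n_i$ for the relative velocity and $d\pi_i=\mathbf n_i^\top dP_i$ for the normal impulse. A *motion* is a solution of (2), with $\nu$ of locally bounded variation, that satisfies the following conditions.

**C1 (unilateral contact).** One has $z_i\ge\zeta_i$. The measure $dP_i$ takes values in $\mathcal K_i$ and is carried by the times when $z_i=\zeta_i$.

**C2 (passivity).** One has $\sum_i\bar v_i^\top dP_i\le0$.

**C3 (Coulomb friction at a single contact).** When $p_i$ is the only touching point,

$$dP_i=\Big(\mathbf n_i-\mu_i\frac{v_i^{\rm t}}{|v_i^{\rm t}|}\Big)d\pi_i\qquad\text{whenever }v_i^{\rm t}\ne0. \tag{5}$$

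An impact at such a time is resolved by Routh's method [15]. The impulse builds up along a path $P(\pi)$ with $dP/d\pi\in\mathcal K_i$, and (5) applies to the running velocity $v_i^-+D_iP(\pi)$. The accumulated normal work $\int_0^\pi\mathbf n_i^\top v_i\,d\pi$ remains nonpositive.

These conditions allow any energetic restitution coefficient in $[0,1]$, which may change from one impact to the next. Simultaneous contacts are restricted only by C1 and C2. An impact is *isolated* if exactly one point touches and $\mathbf n_i^\top v_i^-<0$.

### D. Problem Statement

A *reference* is a smooth curve $q_d(t)$ with $z_i(q_d)\ge0$, either defined on a compact interval $[0,t_f]$ or periodic on $[0,\infty)$. By (3), it requires the wrench

$$w_d=\dot H_d+mge_3 .$$

A foot is *planted* at time $t$ if, for all times near $t$, its reference pose is constant and all its contact points lie on its plane. Let $I(t)$ index the points of the planted feet, and let $\bar I(t)\supset I(t)$ index all points with $z_i(q_d(t))=0$. A *stance* is a constant reference in which each foot is planted or strictly above its plane.

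The tracking error is $x=(\tilde q,\tilde\nu)$, where $\tilde\nu=\nu-\nu_d$. The vector $\tilde q$ collects the errors in base position and joint positions, and the rotation vector of the base orientation error $RR_d^\top$. We set $\tilde H=H-H_d$.

A *controller* is any causal rule that computes $\tau$ from time and the history of $q$, $\nu$ and the contact actions. We require only that, after any history, it generates a flight with locally bounded torques, which continues as long as the state stays bounded. It may be discontinuous and may have memory. It senses the ground only through contact.

A reference is *robustly trackable* if, for every $\delta>0$, there are $\eta>0$ and a controller with the following property: under every vibration of size $\eta$, every motion with $|x(0)|\le\eta$ satisfies $|x(t)|\le\delta$ for as long as it is defined. The problem is to determine these references.

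## III. An Inertia-Truncated Friction Cone

Define

$$\mathcal K_i^\flat(q)=\{f\in\mathcal K_i:\ \mathbf n_i^\top D_i(q)f\ge0\}. \tag{6}$$

The added inequality says that $f$, acting alone, does not accelerate its point of application into the ground. For a tangent vector $u$, set

$$f_i(u)=\mathbf n_i-\mu_iu,\qquad\chi_i(q,u)=\mathbf n_i^\top D_i(q)f_i(u).$$

When $|u|=1$, the vector $f_i(u)$ is the force per unit normal load on a point sliding in the direction $u$.

**Lemma 1.** *The following properties hold at every configuration.*

1. *$\mathcal K_i^\flat$ is a closed convex cone with $\mathbf n_i$ in its interior. It equals $\mathcal K_i$ if and only if*
$$\mu_i\,|(D_i\mathbf n_i)^{\rm t}|\le\mathbf n_i^\top D_i\mathbf n_i. \tag{7}$$
2. *If an isolated impact has an impulse $P\in\mathcal K_i$ and ends with $\mathbf n_i^\top v_i^+\ge0$, then $P\in\mathcal K_i^\flat$.*
3. *$\mathcal K_i^\flat$ is the closed convex cone generated by the forces $f_i(u)$ with $|u|=1$ and $\chi_i(q,u)>0$.*

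The proof is in Appendix A. Item 2) limits what the ground delivers when the points touch one at a time. Item 3) shows that this limit is reached by combining sliding contacts that are free of Painlevé's paradox. It relies on the contact plane being two-dimensional.

The wrenches available along the reference form the cone

$$\mathcal W^\flat(t)=\Big\{\sum_{i\in I(t)}A_if_i:\ f_i\in\mathcal K_i^\flat\Big\},$$

with all terms evaluated at $q_d(t)$. To express strict infeasibility, we use the compact convex set

$$\mathcal C(t)=\operatorname{conv}\Big(\{-w_d(t)\}\cup\{A_if:\ i\in\bar I(t),\ f\in\mathcal K_i^\flat,\ \mathbf n_i^\top f=1\}\Big).$$

The condition $0\notin\mathcal C(t)$ means that forces in the truncated cones can produce neither $w_d(t)$ nor a nonzero self-balanced load. If all feet face the same plane and $I(t)=\bar I(t)$, it is simply $w_d(t)\notin\mathcal W^\flat(t)$.

## IV. Limits of Force Feedback

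A weak vibration can prevent any two points from touching at once. By Lemma 1, it then confines every contact impulse to a truncated cone.

**Theorem 1.** *Assume that $0\notin\mathcal C(t_0)$ at some non-final time $t_0$. Then there are $\delta,t_1>0$, depending only on the robot, the ground and the reference, with the following property. Take:*

- *any controller and any $\eta>0$;*
- *any motion on still ground up to time $t_0$;*
- *any rule that assigns to each isolated impact an impulse in $\mathcal K_i$ with $\mathbf n_i^\top v_i^+\ge0$.*

*There are a vibration of size $\eta$, starting at $t_0$, and a continuation of the motion such that:*

1. *the continuation consists of flights and finitely many isolated impacts that obey the given rule;*
2. *$|x(t)|>\delta$ at some time $t\le t_0+t_1$.*

*The rule can be chosen so that the continuation satisfies C1–C3.*

The proof is in Appendix B. The distance $\delta$ does not shrink with $\eta$, and it does not depend on the torque or bandwidth of the controller. Theorem 1 thus applies to quadratic programming controllers, to jerk controllers with force feedback, and to ideal switching laws. The continuation contains no simultaneous impact and no sustained contact, so it does not depend on how these are modeled.

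## V. Momentum-Based Control with Continuous Torques

The next result shows that, with independently actuated feet, no further constraint is needed.

**Theorem 2.** *Assume that:*

- *the feet are independently actuated along the reference;*
- *at $t=0$, each foot is planted or strictly above its plane;*
- *$w_d(t)\in\operatorname{int}\mathcal W^\flat(t)$ for all $t$.*

*Then there are $C,\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$, a sampled state feedback has the following properties. Under every vibration of size $\eta$, and along every motion with $|x(0)|\le\eta_0$:*

1. *$|x(t)|\le C\big(\sqrt{|x(0)|}\,e^{-t}+\eta\big)$;*
2. *the torques are Lipschitz in time, with $|\tau|\le C$ and $|\dot\tau|\le C/\eta$.*

The proof is in Appendix D. The planted feet may change with time, so smooth walking references are included. The controller keeps the feet at heights of order $\eta^2$ above the reference and brushes the ground with one point at a time. We now describe it.

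### A. Output coordinates

The range of $M^{-1}B$ is $\ker J_H$, because the first six components of $M\nu$ are the total momentum about the base. Independent actuation therefore means that $J$ is onto when restricted to $\ker J_H$.

Let the rows of $N(t)$ be a smooth basis of $\ker J\cap\ker J_H$ at $q_d(t)$. For a periodic reference, $N$ can be taken periodic after doubling the period. The matrices $[J;N;J_H]$ and $[J;N]M^{-1}B$ are then invertible. Define

$$y=(\text{foot pose errors},\ N\tilde q)\in\mathbb R^n,\qquad r=J_H(q_d)\,\tilde q\in\mathbb R^6,$$

where foot errors are measured in the same way as base errors. For small $x$, uniformly in time, $|x|$ is comparable to $|y|+|\dot y|+|r|+|\tilde H|$. Since $\dot{\tilde q}=\tilde\nu+O(|\tilde q|)$,

$$\dot r=\tilde H+O(|r|+|y|). \tag{8}$$

Thus $r$ plays the role of the integral of the momentum error in [1]. The contact points depend only on $(t,y)$, so there are row vectors $\gamma_i(t)$ with

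$$z_i=z_i(q_d(t))+\gamma_i(t)\,y+O(|y|^2). \tag{9}$$

Three kinds of vectors in $y$-space are needed.

- $E_iv$ translates the foot carrying $p_i$ by $v\in\mathbb R^3$.
- $Y_0$ translates every foot by its unit normal, so that $\gamma_jY_0=1$ for all $j$.
- For a point $p_i$ of a planted foot, $Y_i$ satisfies $\gamma_iY_i=0$ and $\gamma_jY_i\ge1$ for $j\ne i$.

To obtain $Y_i$, lift the other feet and, for a sole, tilt it about a line that meets the polygon only at $p_i$.

### B. Computation of the joint torques

Time is divided into segments. At the start of a segment, the controller reads the state and plans a curve $y(\cdot)$. It then applies, in open loop, the torques that produce this curve in flight. These exist because $[J;N]M^{-1}B$ is invertible. Each plan starts from the current $y$ and $\dot y$, and from the value of $\ddot y$ that the current torques would give in flight. The torques are therefore continuous.

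Set $T=4\eta$. There are three types of segment.

- A *hover* keeps $y=T^2Y_0$.
- A *transfer* joins two states without touching the ground. It is constructed in Appendix D.
- A *stroke* $(i,u)$ lasts a time $T$. With normalised time $\theta\in[0,1]$ and constants $b,s,L$, its plan is

$$y=T^2\Big(LY_i+E_i\big[\,b\big(8(\theta-\tfrac12)^2-1\big)\mathbf n_i+s\theta u\,\big]\Big). \tag{10}$$

This plan slides $p_i$ along the unit tangent $u$ and dips it below the ground. The ground must therefore deliver an impulse, which the next lemma estimates. Let $C_0$ bound $|D_if|$ near the reference for all $f\in\mathcal K_i$ with $\mathbf n_i^\top f=1$.

**Lemma 2.** *Given $c>0$ and $b\ge2$, there are $s$ and $L$ with the following property when $T$ and $|x|$ are small enough. Assume that a stroke starts on its plan at time $t$, that its foot stays planted, and that $\chi_i(q_d(t),u)\ge c$. Then, along every motion:*

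1. *only $p_i$ touches the ground, $y=O(T^2)$ and $\dot y=O(T)$ throughout, and $\gamma_jy\ge T^2$ for all $j$ at the end;*
2. *the delivered wrench impulse is*
$$\int A_i\,dP_i=T\,\Pi\,\big(A_i(q_d(t))f_i(u)+e\big),\qquad|e|\le\frac c2,\qquad\frac b{C_0}\le\Pi\le\frac{40b}c .$$

The proof is in Appendix C. The direction of the impulse is nearly prescribed, whatever the restitution. Its magnitude is known only within a fixed factor, and feedback compensates for this.

### C. The control law

For a gain $k>0$, let

$$\sigma=\tilde H+kr .$$

After an initial lift, the controller works in cycles of duration $3T$ that begin and end in the hover state. If $\sigma^\top w_d\ge c|\sigma|$ at the start of a cycle, the robot hovers. Otherwise, the controller selects a planted point and a unit direction such that

$$\chi_i(q_d,u)\ge c,\qquad\sigma^\top A_i(q_d)f_i(u)\le-c|\sigma|. \tag{11}$$

It then performs a transfer, the stroke $(i,u)$, and a transfer back. Appendix D shows that this selection is always possible for a small fixed $c$.

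### D. The test for a stance

**Corollary 1.** *Consider a stance at which the feet are independently actuated.*

1. *If $0\in\operatorname{int}\mathcal C$, the stance is robustly trackable.*
2. *If $0\notin\mathcal C$, it is not.*

Item 2) is Theorem 1 with $t_0=0$ and $x(0)=0$. For item 1), suppose that $w_d\notin\operatorname{int}\mathcal W^\flat$. Some $\lambda\ne0$ is then nonnegative on $\mathcal W^\flat$ and nonpositive on $w_d$. It is nonnegative on $\mathcal C$, which contradicts $0\in\operatorname{int}\mathcal C$. Hence Theorem 2 applies.

If (7) holds at every contact point, no cone is truncated. In that case, Theorem 2 justifies the classical contact wrench criterion in the presence of slip, lift-off and impacts.

## VI. Examples

### A. Standing on a slope

Consider a robot with at least three point feet on a plane of slope $\alpha\in(0^\circ,90^\circ)$, with $\mu_i>\tan\alpha$. Each foot is the tip of a shank. The knee axis is horizontal, parallel to the plane, and perpendicular to the shank. Seen from the foot, each shank leans from the vertical towards the plane normal by an angle $\beta\in(-90^\circ,90^\circ)$.

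Multiply the mass distribution of the shanks by $\varepsilon$. Assume that the rest of the robot has a positive definite mass matrix, and that its centre of mass lies vertically above the interior of the support polygon.

**Proposition 1.** *For all sufficiently small $\varepsilon>0$, this stance is balanced by forces strictly inside the friction cones. Moreover:*

1. *if $0<\beta<\alpha$, it is not robustly trackable;*
2. *if $\beta\notin[0,\alpha]$ and the feet are independently actuated, it is robustly trackable.*

The proof is in Appendix E. In the first case, the knee torque that supports a vertical force would swing a released foot away from the ground. Higher friction does not remove the obstruction.

Independent actuation holds, for example, with nonsingular three-joint legs and a sufficiently heavy trunk. The two cases can share their footholds, friction coefficients and centre of mass. No criterion based only on these data can therefore decide robust trackability.

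### B. A light flat foot

Let a sole be attached through a spherical ankle at height $z_a$ above it. Suppose that the foot has isotropic inertia about the ankle, and scale its mass by $\varepsilon$. Let $a_i$ be the vector from the vertex $p_i$ to the ankle. The block inversion used in Appendix E shows that $\varepsilon D_i$ tends to a positive multiple of $|a_i|^21_3-a_ia_i^\top$. In this limit, (1) becomes

$$z_a\,(a_i^{\rm t})^\top f^{\rm t}\le|a_i^{\rm t}|^2\,\mathbf n_i^\top f .$$

The usable friction coefficient towards the ankle is thus at most $|a_i^{\rm t}|/z_a$. This restricts small soles with high ankles, even on level ground.

## VII. Conclusions and Future Work

On rigid ground with vanishing vibrations, the friction cones overestimate what feedback can achieve. For independently actuated feet, one additional linear inequality per contact point gives the correct test for a stance, up to its boundary. The same cones give a necessary condition and a sufficient condition for time-varying references. Force feedback cannot overcome strict infeasibility, and strictly feasible references can be tracked with continuous torques.

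The results have limitations.

- The vibration in Theorem 1 is chosen against the controller, and its acceleration is not bounded. The theorem gives no failure threshold for compliant ground or random vibrations.
- The controller of Theorem 2 uses the exact model and hops at a frequency of order $1/\eta$. Its torque bound is independent of $\eta$, but may exceed that of a given robot.
- Theorem 2 concerns every motion that exists. It does not assert existence for general frictional multi-contact dynamics.
- The case $0\in\partial\mathcal C$ is not decided. It includes feasible stances on one or two point feet.

Quantitative versions for compliant soles and prescribed actuator limits are natural next steps.

## Appendix

### A. Proof of Lemma 1

**Proof of 1):** The section $\mathbf n_i^\top f=1$ of $\mathcal K_i^\flat$ consists of the $f_i(u)$ with $|u|\le1$ and $\chi_i(q,u)\ge0$. The function $\chi_i$ is affine in $u$ and positive at $u=0$. Its minimum on the unit disc is $\mathbf n_i^\top D_i\mathbf n_i-\mu_i|(D_i\mathbf n_i)^{\rm t}|$.

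**Proof of 2):** By (2), $v_i^+-v_i^-=D_iP$. Hence $\mathbf n_i^\top D_iP=\mathbf n_i^\top v_i^+-\mathbf n_i^\top v_i^->0$.

**Proof of 3):** The section is a disc, possibly cut along a chord that leaves the centre inside. Its extreme points lie on the unit circle, and each is a limit of points of the circle where $\chi_i>0$. A compact convex planar set is the convex hull of its extreme points. ∎

### B. Proof of Theorem 1

**Step 1: a monotone momentum component.** Separate $0$ from $\mathcal C(t_0)$. This gives $\lambda\in\mathbb R^6$ and $c>0$ with $\lambda^\top w\ge2c$ on $\mathcal C(t_0)$.

The sections of the cones $\mathcal K_i^\flat(q)$ are uniformly bounded and have a closed graph in $q$. We can therefore choose $t_1$, and then $\delta$, so that for $t\in[t_0,t_0+t_1]$ and $|x|\le\delta$,

$$\lambda^\top A_i(q)f\ge c\,\mathbf n_i^\top f\qquad\big(i\in\bar I(t_0),\ f\in\mathcal K_i^\flat(q)\big), \tag{12}$$

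$$\lambda^\top w_d(t)\le-c,\qquad|\lambda^\top\tilde H|<ct_1/2. \tag{13}$$

We also arrange that the points outside $\bar I(t_0)$ stay above a fixed positive height. Decreasing $\eta$ only strengthens the claim, so we may assume that these points never touch. The construction below stops when $|x|>\delta$ or when $t=t_0+t_1$.

**Step 2: opening the contacts.** Just after $t_0$, every touching point has $\dot z_i\ge0$. Along the flight generated by the controller, there is $a>0$ such that $z_i\ge-a(t-t_0)^2$ for a short time.

Accelerate all supports downwards at the rate $10a$ for a time $\epsilon$, and brake them at the same rate for a further time $\epsilon$. On $(t_0,t_0+2\epsilon]$ one has $\zeta_i<-a(t-t_0)^2$. For small $\epsilon$, their speeds are at most $\eta$ and their displacements at most $\eta^2/2$. All supports are now at rest, and all contacts are open.

**Step 3: the $l$-th impact.** Start with all supports at rest, at levels $\zeta_j^0$, and all contacts open. The ensuing flight does not depend on the ground motion as long as nothing touches. If no point reaches its level before the construction stops, nothing more is needed.

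Otherwise, let $t'$ be the first time at which some point $p_i$ reaches its level. Since $\dot z_i(t')\le0$, we have $\dot z_i<\eta/4$ on some interval $[t'-\epsilon,t']$ within this flight. Choose $t_*\in(t'-\epsilon/2,t')$ so close to $t'$ that

$$0<\Delta:=z_i(t_*)-\zeta_i^0<\min\{\eta\epsilon/6,\ 2^{-l-2}\eta^2\}.$$

On $[t_*-3\Delta/\eta,\,t_*]$, raise only the $i$-th support, according to $\zeta_i=\zeta_i^0+\Delta\vartheta^{3/2}$, where $\vartheta\in[0,1]$ is normalised time. This curve lies below its chord, which has slope $\eta/3$. Since $\dot z_i<\eta/4$, the chord lies strictly below $z_i$ before $t_*$.

At $t_*$, the support meets $p_i$ with speed $\eta/2$, while all other contacts are open. The impact is isolated, and the given rule yields $\dot z_i^+\ge\eta/2$. Its impulse $P\in\mathcal K_i$ therefore satisfies

$$\mathbf n_i^\top D_iP\ge\eta/4. \tag{14}$$

In the next flight, $|\ddot z_i|$ is bounded for a short time. Brake the support at a constant rate larger than this bound, so that it stays strictly below $p_i$. For a large enough rate, it stops before any other contact closes, and it rises by less than $2^{-l-2}\eta^2$. We are back in the situation at the start of this step.

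The resulting functions $\zeta_i$ are $C^1$ and have speed at most $\eta$. Their rises sum to at most $\eta^2/2$, so (4) holds.

**Step 4: conclusion.** By (3),

$$d(\lambda^\top\tilde H)=\sum_i\lambda^\top A_i\,dP_i-\lambda^\top w_d\,dt .$$

By (14), each impulse lies in $\mathcal K_i^\flat$ and has a normal component of at least a fixed multiple of $\eta$. By (12), each impact increases $\lambda^\top\tilde H$ by at least a fixed multiple of $\eta$. By (13), this quantity also increases in flight, at a rate of at least $c$.

The bound on $|\lambda^\top\tilde H|$ in (13) thus allows only finitely many repetitions of Step 3. It also prevents $|x|\le\delta$ from holding on all of $[t_0,t_0+t_1]$.

It remains to exhibit a rule that satisfies C1–C3. Solve $dP/d\pi\in\mathbf n_i-\mu_i\,\partial|v^{\rm t}|$ with $v=v_i^-+D_iP$, where $\partial$ denotes the subdifferential. Solutions exist because the right-hand side is bounded, convex-valued and upper semicontinuous. While $\mathbf n_i^\top v<0$,

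$$\frac d{d\pi}\Big(\tfrac12v^\top D_i^{-1}v\Big)=\mathbf n_i^\top v-\mu_i|v^{\rm t}|<0 .$$

Hence $P$ stays bounded during this phase. Since $|P|\ge\pi$, the normal velocity reaches zero at a finite $\pi$. Stopping there gives the required rule. ∎

### C. Proof of Lemma 2

Use the scaled variables $Y=y/T^2$ and $V=\dot p_i/T$. Let $T\Pi$ be the normal impulse accumulated at $p_i$. Inside an impact, treat $\Pi$ as a continuously running variable, as in C3. By (4),

$$|\zeta_j|/T^2\le1/16,\qquad|\dot\zeta_j|/T\le1/4 .$$

Follow the motion until the stroke ends, another point touches, or $\Pi$ reaches $\bar\Pi:=41b/c$. Up to that moment, Gronwall's inequality shows that the state differs from the planned flight by $O(T)$. The same holds for the acceleration produced in flight by the applied torques. Consequently,

$$|Y-Y_{\rm plan}|+|Y'-Y'_{\rm plan}|\le C_1\bar\Pi+O(T), \tag{15}$$

$$V=b(16\theta-8)\mathbf n_i+su+\frac1T\int D_i\,dP_i+O(T). \tag{16}$$

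Here primes denote $d/d\theta$, and $C_1$ does not depend on $b,s,L$. The $O(T)$ terms may depend on these constants, but $T$ is chosen last.

**Direction of the impulse.** By (16), $|V^{\rm t}-su|\le C_0\bar\Pi+O(T)$. For large $s$, the point therefore always slides, in a direction $u'$ as close to $u$ as we wish. Fix $s$ so that, for small $|x|$ and $T$,

$$\frac c2\le\chi_i(q,u')\le C_0,\qquad|A_i(q)f_i(u')-A_i(q_d(t))f_i(u)|\le\frac c2. \tag{17}$$

By (5), $dP_i=Tf_i(u')\,d\Pi$. This gives the stated form of the wrench impulse.

**The other points.** Take $L=b+C_1\bar\Pi+2$. By (10) and (15), $\gamma_jY\ge1$ for all $j\ne i$. By (9), none of these points can touch.

**Upper bound on $\Pi$.** Equations (16) and (17) give

$$\mathbf n_i^\top V\ge-8b-1+\frac c2\Pi .$$

At a touching time where $\nu$ is continuous, $z_i-\zeta_i$ has a minimum, so $\mathbf n_i^\top v_i=0$. The non-impulsive normal force therefore does no work. By C3, the accumulated normal work within each impact is nonpositive. At every stage of the stroke,

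$$0\ge\int\Big(\mathbf n_i^\top V-\frac{\dot\zeta_i}T\Big)d\Pi\ge-(8b+2)\Pi+\frac c4\Pi^2 .$$

Thus $\Pi\le(32b+8)/c\le40b/c<\bar\Pi$. All the estimates above therefore hold until the stroke ends.

**Lower bound on $\Pi$.** Integrating the normal component of (16) and using (17),

$$0\le\frac{z_i}{T^2}-b\big(8(\theta-\tfrac12)^2-1\big)+O(T)\le C_0\Pi\,\theta .$$

At $\theta=1/2$, non-penetration gives $-1/16\le-b+C_0\Pi/2+O(T)$. Hence $\Pi\ge b/C_0$.

At $\theta=1$, the left inequality gives $z_i/T^2\ge b-O(T)$. Since $b\ge2$, (9) yields $\gamma_iY\ge1$. The bounds on $y$ and $\dot y$ follow from (10) and (15). ∎

### D. Proof of Theorem 2

Set $\rho=\sqrt{|x(0)|}+T$. All design constants are fixed first, and $\eta_0$ is then taken small. Estimates are uniform in time by compactness or periodicity. On a finite horizon, the last segment is cut short.

**Step 1: a uniform margin.** Fix $t$ and a unit vector $\sigma$. Suppose that $\sigma^\top w_d(t)\le0$. Since $w_d(t)$ is interior to $\mathcal W^\flat(t)$, some element of this cone has a negative product with $\sigma$. By item 3) of Lemma 1, there are $i\in I(t)$ and a unit tangent $u$ with

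$$\chi_i(q_d,u)>0,\qquad\sigma^\top A_if_i(u)<0 .$$

These inequalities persist near $(t,\sigma)$, and the foot remains planted near $t$. The alternative $\sigma^\top w_d>0$ is also an open condition.

By compactness, there is $c>0$ such that, for all $t$ and $\sigma$, either $\sigma^\top w_d\ge c|\sigma|$, or (11) holds for a foot that stays planted during the next $c$ units of time. Fix $b\ge2$ with

$$\frac{cb}{2C_0}\ge3\max_t|w_d|+2c, \tag{18}$$

and take $s,L$ from Lemma 2. By (8), we can fix $k$ so large that

$$\frac d{dt}|r|\le-2|r|+|\sigma|+O(|y|). \tag{19}$$

**Step 2: the initial lift.** Let $\tau_0$ be the torque that gives $\ddot y=Y_0$ in flight at $t=0$ and $x=0$. Let $a_0$ be the corresponding value of $\dot{\tilde\nu}$. Then $J_i(q_d(0))a_0=\mathbf n_i$.

Apply $\tau_0$ during $[0,K\rho]$, where $K$ is chosen below. For small $\rho$, only planted feet can touch during this time. Put

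$$e=\tilde\nu-(t+2\rho)a_0,\qquad\text{so that}\qquad|e(0)|\le(1+2|a_0|)\rho .$$

As long as $e=O(\rho)$, we have $\tilde q=O(\rho^2)$ and

$$M\,de=\sum_iJ_i^\top dP_i+O(\rho)\,dt .$$

For a planted foot, $J_i(q_d)\nu_d=0$. Hence

$$J_i\bar e=\bar v_i+(\dot\zeta_i-t-2\rho)\mathbf n_i+O(\rho^2).$$

Since $|\dot\zeta_i|\le\rho$, conditions C1 and C2 give $\sum_i(J_i\bar e)^\top dP_i\le0$ for small $\rho$. It follows that

$$d\big(\tfrac12e^\top Me\big)\le O(\rho^2)\,dt .$$

This energy increases by only $O(\rho^3)$ during the lift. Thus $|e|\le C_2\rho$ throughout, with $C_2$ independent of $K$, once $\rho$ is small enough for the given $K$.

Integrating $\dot y$ yields

$$\gamma_jy\ge t^2/2-C_3(\rho t+\rho^2),$$

with $C_3$ also independent of $K$. Choose $K$ so that $\gamma_jy\ge\rho^2$ for all $j$ at $t=K\rho$. At that time, $y=O(\rho^2)$ and $\dot y=O(\rho)$.

**Step 3: transfers.** Let $\varrho\in\{T,\rho\}$ be the duration of a transfer. Its initial state satisfies

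$$y=O(\varrho^2),\qquad\dot y=O(\varrho),\qquad\ddot y=O(1),\qquad\gamma_jy\ge\varrho^2\ \text{ for all }j .$$

Its final state satisfies the same conditions or is the hover state.

Use three quintic pieces, matched up to the second derivative. The first brings $y$ to rest at its initial value. The second moves it monotonically along the straight segment to its final value. The third starts and ends at that value and produces the final velocity and acceleration. The third piece is constant if the target is the hover state.

Give the first and third pieces a small fixed fraction of the duration. Their excursions are then as small a multiple of $\varrho^2$ as we wish. Since $\gamma_j$ changes by only $O(\varrho)$, the whole plan satisfies

$$\gamma_jy\ge\max\{T^2/2,\ c_1|y|\}$$

for a fixed $c_1>0$. By (9), $z_j\ge T^2/4>\eta^2$. Nothing touches, so the plan is followed exactly.

One transfer of duration $\rho$ takes the robot from the end of the lift to the hover state. Up to that time, $x=O(\rho)$. By (10) and Lemma 2, transfers of duration $T$ connect the hover state to both ends of every stroke.

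All plans have $\ddot y=O(1)$ and $\dddot y=O(1/T)$. This proves item 2) as long as $x$ remains small.

**Step 4: the cycles.** By (3) and (8), the change of $\sigma$ over one cycle is

$$\Delta=\int\sum_iA_i\,dP_i-3Tw_d+T\,O(T+\sup|x|).$$

Here $w_d$ is evaluated at the start of the cycle, and the supremum is over the cycle. Suppose that $x$ stays in a small fixed neighbourhood of zero, in which Lemma 2 holds and the last term has norm at most $cT$.

For a hover, the selection rule gives $\sigma^\top\Delta\le-2cT|\sigma|$. For a stroke, (11), Lemma 2 and (18) give

$$\sigma^\top\Delta\le T|\sigma|\Big(-\frac{c\Pi}2+3\max_t|w_d|+c\Big)\le-cT|\sigma| .$$

In both cases, $\sigma$ varies by at most $C_4T$ within the cycle, and

$$|\sigma+\Delta|^2\le|\sigma|^2-2cT|\sigma|+C_4^2T^2 .$$

Hence $|\sigma|$ decreases by at least $cT/2$ in each cycle that starts with $|\sigma|\ge C_4^2T/c$. Starting from $O(\rho)$, it reaches $O(T)$ within a time $O(\rho)$ and stays there. In particular,

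$$|\sigma(t)|=O(\rho e^{-t}+T).$$

During the cycles, $y=O(T^2)$ and $\dot y=O(T)$. By (19), $r$ satisfies the same bound as $\sigma$, and so does $\tilde H=\sigma-kr$. Therefore

$$|x(t)|=O(\rho e^{-t}+T).$$

For small $\eta_0$, this bound keeps $x$ strictly inside the neighbourhood assumed above. The state changes by only $O(T)$ within a cycle, so induction on the cycles makes the bound valid for all time. Substituting $\rho=\sqrt{|x(0)|}+T$ and $T=4\eta$ gives item 1). ∎

### E. Proof of Proposition 1

For small $\varepsilon$, the centre of mass lies above the interior of the support polygon. Positive vertical forces at all feet then balance the robot. They lie strictly inside the friction cones because $\mu_i>\tan\alpha$.

Choose axes such that $\mathbf n=(-\sin\alpha,0,\cos\alpha)$. A knee rotation moves its foot along

$$a=-(\cos\beta,0,\sin\beta),\qquad\mathbf n^\top a=\sin(\alpha-\beta).$$

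With the knee coordinates placed last,

$$M=\begin{bmatrix}M_0+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&\varepsilon I_s\end{bmatrix},\qquad\varepsilon M^{-1}\to\begin{bmatrix}0&0\\0&I_s^{-1}\end{bmatrix},$$

where $I_s$ is the positive diagonal matrix of shank inertias about the knees. Hence $\varepsilon D_i\to\kappa_iaa^\top$ with $\kappa_i>0$.

**Proof of 1):** Here $\mathbf n^\top a>0$. Every $f\in\mathcal K_i^\flat$ with $\mathbf n^\top f=1$ therefore satisfies $a^\top f\ge-o(1)$, uniformly as $\varepsilon\to0$. Take $\lambda=(a+\kappa\mathbf n,\,0)$ with $0<\kappa<\sin\beta$. Then

$$\lambda^\top A_if\ge\kappa-o(1)>0,\qquad-\lambda^\top w_d=mg(\sin\beta-\kappa\cos\alpha)>0 .$$

Thus $0\notin\mathcal C$, and Theorem 1 applies.

**Proof of 2):** For the unit vertical force $f$,

$$\varepsilon\,\mathbf n^\top D_if\to\kappa_i\sin\beta\,\sin(\beta-\alpha)>0 .$$

The vertical balancing forces are therefore interior to the truncated cones. The feet are not collinear, so the map $(f_i)\mapsto\sum_iA_if_i$ is onto and hence open. It follows that $w_d\in\operatorname{int}\mathcal W^\flat$, and Theorem 2 applies. ∎
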